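\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nsw}{\mathrm{nsw}}
\newcommand{\cn}{\mathrm{cn}}
\newcommand{\bhow}{\beta\text{-}\mathrm{how}}
\newcommand{\bl}{\mathrm{bl}}
\newcommand{\Dom}{\mathit{Dom}}
\newcommand{\LOGCFL}{\textsf{LOGCFL}}
\newcommand{\NC}{\textsf{NC}}
\newcommand{\CQn}{\textup{CQ}$^\neg$}

\title{Parallel Tractability Beyond Nest-Set Width\\ for Conjunctive Queries with Negation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lanzinger proved that Boolean conjunctive queries with negation can be evaluated in polynomial time when their hypergraphs have bounded nest-set width. We weaken the hypothesis of this theorem and sharpen its conclusion.

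The \emph{crown number} of a hypergraph measures the longest cycle-like pattern among the intersections of its edges. Bounded crown number is strictly more general than bounded nest-set width. For every fixed bound on the crown number, query evaluation and SAT are \LOGCFL-complete, and hence in $\NC^2$. No decomposition or elimination order is part of the input. The same method gives a \LOGCFL{} algorithm for queries of bounded $\beta$-hyperorder width, provided that a witnessing order is supplied.
\end{abstract}

\section{Introduction}

The complexity of acyclic conjunctive queries was determined in two steps. Yannakakis~\cite{Yan} gave a polynomial-time algorithm. Gottlob, Leone and Scarcello~\cite{GLS1,GLS2} then showed that Boolean evaluation is complete for \LOGCFL, a class of highly parallelizable problems, and that this remains true under bounded hypertree width.

For conjunctive queries with negation (\CQn) and for SAT, the appropriate notion of acyclicity is $\beta$-acyclicity~\cite{BB,OPS}. Lanzinger~\cite{Lan} generalized it to \emph{nest-set width}. His main theorem states that \CQn{} evaluation takes polynomial time on every class of bounded nest-set width. Capelli, Carmeli, Irwin and Salvati~\cite{CCIS} extended this to bounded \emph{$\beta$-hyperorder width}, assuming that a suitable elimination order is available, and they also support counting and direct access. Other recent work concerns data complexity and enumeration~\cite{ZFOK,FK}.

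These results leave two gaps. First, the algorithms of~\cite{Lan,CCIS} need one elimination order that works for all solutions at once, and even rather simple hypergraphs have no such order. Second, they are sequential, and the order for nest-set width is itself found by greedy elimination. We know of no earlier \NC{} bound, even for $\beta$-acyclic SAT.

We address both gaps by letting the decomposition depend on the solution. It then occurs only in the analysis and is never computed. Our parameter, the \emph{crown number}, is the largest order of a crown among the intersections of edges. Our results are as follows.
\begin{itemize}
\item Nest-set width $k$ implies crown number at most $2^k$. There are hypergraphs of crown number at most $8$ and unbounded $\beta$-hyperorder width (Theorem~\ref{thm:compare}).
\item For fixed $t$, crown number at most $t$ can be recognized in logarithmic space (Theorem~\ref{thm:check}).
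\item For fixed $t\ge2$, \CQn{} evaluation and SAT are \LOGCFL-complete on instances of crown number at most $t$ (Theorems~\ref{thm:main} and~\ref{thm:sat}). This strictly extends the main theorem of~\cite{Lan} and replaces polynomial time by the exact complexity.
\item Evaluation under bounded $\beta$-hyperorder width also has a \LOGCFL{} algorithm when a witnessing order is given (Theorem~\ref{thm:order}). This improves the polynomial bound of~\cite{CCIS} for Boolean evaluation on these classes.
\end{itemize}
Bounded crown number and bounded $\beta$-hyperorder width are incomparable, so the last two items cover different classes. The degree of our polynomial bounds grows quickly with $t$, and we do not obtain exact counting.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:crown} defines the crown number, Section~\ref{sec:compare} compares it with earlier widths, and Section~\ref{sec:check} treats its recognition. Section~\ref{sec:sep} proves the separator theorem behind the algorithms of Section~\ref{sec:alg}. Section~\ref{sec:concl} concludes.

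\section{Preliminaries}\label{sec:prelim}

In a graph, $N(X)$ and $N[X]$ denote open and closed neighbourhoods. Two vertex sets \emph{touch} if they intersect or are joined by an edge. A \emph{hole} is an induced cycle of length at least four. A set $Z$ is \emph{$W$-balanced} in $G$ if every component of $G-Z$ contains at most $|W|/2$ vertices of $W$.

\subsection{Hypergraphs \& Width}

A hypergraph $H=(V,E)$ has no empty edges and no isolated vertices. For $F\subseteq E$ we write $\bigcup F$ for the union of its edges. A \emph{$\beta$-cycle} of length $m\ge3$ consists of vertices $v_1,\dots,v_m$ and edges $e_1,\dots,e_m$ such that $v_i\in e_j$ exactly if $j\in\{i,i+1\}$. Indices on cycles are always taken modulo $m$. Hypergraphs without $\beta$-cycles are \emph{$\beta$-acyclic}.

A non-empty set $s\subseteq V$ is a \emph{nest-set} if the sets $e\setminus s$, over all edges $e$ meeting $s$, form a chain under inclusion. The \emph{nest-set width} $\nsw(H)$ is the least $k$ such that $V$ can be exhausted by repeatedly deleting a nest-set of size at most $k$ from the current hypergraph~\cite{Lan}.

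Let $v_1,\dots,v_n$ be an order of $V$. For $F\subseteq E$ and $v_i\in\bigcup F$, let $R(F,i)$ consist of the vertices $v_j$, $j\ge i$, that can be reached from $v_i$ along edges of $F$ with all intermediate vertices in $\{v_1,\dots,v_{i-1}\}$. The order has \emph{$\beta$-hyperorder width} at most $k$ if every $R(F,i)$ is covered by at most $k$ edges of $F$. The minimum over all orders is $\bhow(H)$. It satisfies $\bhow(H)\le\nsw(H)$~\cite[Section~7]{CCIS}.

\subsection{Conjunctive Queries}

A \CQn{} $q$ is a set of positive literals $R(\vec v)$ and negative literals $\neg R(\vec v)$, each with at least one variable. A database $D$ explicitly lists a non-empty domain $\Dom$ and the relations. The set $q(D)$ of \emph{answers} consists of the assignments that satisfy all literals. \emph{Evaluation} asks, given $q$ and $D$, whether $q(D)\neq\emptyset$.

The \emph{scope} of a literal is its set of variables. The hypergraph $H(q)$ has the variables as vertices and the scopes as edges. A \emph{tuple} of a literal is an assignment to its scope that maps $\vec v$ into $R^D$. We regard partial assignments as sets of variable--value pairs. Two of them \emph{conflict} if they give different values to some variable.

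A partial assignment $\alpha$ \emph{settles} a positive literal if it contains one of its tuples. It settles a negative literal if it conflicts with all of its tuples. It settles an edge if it settles every literal with that scope. Every total extension of $\alpha$ satisfies the settled literals.

For $F\subseteq E$, take the edges of $F$ not settled by $\alpha$, and join two of them if they share a variable not assigned by $\alpha$. The resulting components are the \emph{$\alpha$-components} of $F$.

\subsection{Tools}

\LOGCFL{} is the class of languages that reduce in logarithmic space to a context-free language. It is contained in $\NC^2$. By a theorem of Ruzzo~\cite{Ruz}, a language is in \LOGCFL{} if and only if it is accepted by an alternating logarithmic-space machine that has an accepting computation tree of polynomial size on every accepted input. A \emph{\LOGCFL{} algorithm} for a class of instances is such a machine that is correct on that class. It need not recognize the class. We freely use that undirected connectivity is decidable in logarithmic space~\cite{Rei}.

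A set system \emph{shatters} $X$ if every subset of $X$ is the intersection of $X$ with a member. Its \emph{VC-dimension} is the largest size of a shattered set. By the Sauer--Shelah lemma, the unions of a bounded number of sets from systems of bounded VC-dimension again form a system of bounded VC-dimension.

\begin{proposition}[$\varepsilon$-net theorem~\cite{HW}]\label{prop:net}
Suppose a set system on a finite probability space has VC-dimension at most $d$, and all its sets have probability at least $\varepsilon>0$. Then it has a transversal whose size is bounded by a function of $d$ and $\varepsilon$.
\end{proposition}

\begin{proposition}[\cite{CPPT}; see {\cite[Theorem~6]{GLPPR}}]\label{prop:gy}
Let $\ell\ge4$, let $G$ have no hole longer than $\ell$, and let $W\subseteq V(G)$. Then $N[Q]$ is $W$-balanced for some set $Q$ of at most $\ell$ vertices.
\end{proposition}

The statement in~\cite{GLPPR} is for $W=V(G)$. The general case follows by attaching $|V(G)|+1$ leaves to every vertex of $W$, and then replacing each new leaf in $Q$ by its neighbour.

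\section{Crown Number}\label{sec:crown}

A \emph{closed set} of $H$ is a non-empty intersection of one or more edges. We look for the pattern of a $\beta$-cycle among closed sets.

\begin{definition}[Crown number]
A \emph{crown} of order $m\ge3$ consists of closed sets $A_1,\dots,A_m$ and $B_1,\dots,B_m$ such that
\[
A_i\subseteq B_j\iff j\in\{i,i+1\}.
\]
The \emph{crown number} $\cn(H)$ is the largest order of a crown, or $2$ if there is none.
\end{definition}

Crowns come from lattice theory~\cite{KR}, and the connection between crown-free lattices and $\beta$-acyclicity is known~\cite{BG}. The value of $\cn(H)$ does not change if the $A_i$ may be arbitrary vertex sets, because $A_i$ can be replaced by $B_i\cap B_{i+1}$. In particular, a $\beta$-cycle of length $m$ gives a crown of order $m$.

\begin{example}\label{ex:co}
A graph that is not a forest has crown number equal to the length of its longest cycle. For hypergraphs, intersections matter. If the edges are all $(n-1)$-subsets of an $n$-set, $n\ge3$, then no $\beta$-cycle is longer than $3$. However, all pairs are closed, so the crown number is at least $n$.
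\end{example}

A bound on the crown number keeps the family of closed sets small.

\begin{lemma}\label{lem:breadth}
If $\cn(H)\le t$, then among any $t+1$ closed sets, one contains the intersection of the others. Hence every closed set is an intersection of at most $t$ edges.
\end{lemma}
\begin{proof}
Suppose $X_1,\dots,X_{t+1}$ is a counterexample. Choose vertices $v_i$ such that $v_i\in X_j$ exactly if $i\ne j$. Let $B_j$ be the intersection of all $X_i$ with $i\notin\{j-1,j\}$. Then $v_i\in B_j$ exactly if $j\in\{i,i+1\}$, which gives a crown of order $t+1$.
\end{proof}

\begin{definition}[Containment graph]
The bipartite graph $\Gamma(H)$ has as \emph{left} vertices all $v\in V$ and a copy $X^-$ of every closed set $X$. Its \emph{right} vertices are second copies $X^+$ of the closed sets. A left vertex is adjacent to a right vertex if it is contained in it, where $v$ is read as $\{v\}$.
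\end{definition}

We identify each edge $e$ with $e^+$, so $\Gamma(H)$ contains the incidence graph of $H$. For $m\ge3$, a crown of order $m$ gives a hole of length $2m$, and conversely. Thus, for $t\ge2$,
\begin{equation}\label{eq:holes}
\cn(H)\le t\iff \Gamma(H)\text{ has no hole longer than }2t.
\end{equation}

\section{Crown Number vs.\ Nest-Set Width}\label{sec:compare}

\begin{theorem}\label{thm:compare}
Bounded crown number is strictly more general than bounded nest-set width. More precisely:
\begin{enumerate}
\item Every hypergraph with $\nsw(H)\le k$, $k\ge1$, has $\cn(H)\le2^k$.
\item For every $n\ge2$ there is a hypergraph with $\cn(H)\le8$ and $\nsw(H)\ge\bhow(H)\ge n$.
\end{enumerate}
\end{theorem}

The first statement adapts Lanzinger's observation that a nest-set meeting a $\beta$-cycle contains all but at most one of its vertices~\cite{Lan}.

\begin{proof}[Proof of Theorem~\ref{thm:compare}(1)]
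Consider a crown of order $m$ and an elimination by nest-sets of size at most $k$. Let $s$ be the first nest-set that meets some $A_i$. Let $U$ be the set of vertices present just before $s$ is deleted, so all $A_i$ lie in $U$. A closed set meeting $s$ is an intersection of edges meeting $s$. Therefore the closed sets meeting $s$ form a chain when restricted to $U\setminus s$.

We claim that at most one $A_i$ avoids $s$. If there is one, choose a cyclic interval $p,\dots,r$ such that $A_p,\dots,A_r$ meet $s$, while $A_{p-1}$ and $A_{r+1}$ do not. Both $B_p$ and $B_{r+1}$ meet $s$, so they are comparable on $U\setminus s$. It follows that $A_{p-1}\subseteq B_{r+1}$ or $A_{r+1}\subseteq B_p$. Since $r+1\not\equiv p$, either inclusion gives $r+1\equiv p-1$. This proves the claim.

Consequently every $B_j$ meets $s$. The $B_j$ are pairwise incomparable on $U$ and pairwise comparable on $U\setminus s$. Their intersections with $s$ are therefore distinct, and $m\le2^k$.
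\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}(2)]
Let $Y=\{y_1,\dots,y_n\}$ and $Z=\{z_1,\dots,z_n\}$. For $1\le i\le n$, add vertices $a_i,b_i$ and the four edges
\[
Z\cup\{a_i\},\qquad \{a_i,y_i\},\qquad Y\cup\{b_i\},\qquad\{b_i,z_i\}.
\]
The closed sets are the edges, $Y$, $Z$, and the singletons. In a crown, $A_i$ lies in the two incomparable sets $B_i$ and $B_{i+1}$, so it is $Y$, $Z$, or a singleton.

If $A_i\subseteq Z$, then one of $B_i,B_{i+1}$ contains $Z$. Since each $B_j$ contains only two of the $A_i$, at most two of the $A_i$ lie in $Z$. The same holds for $Y$. If $A_i=\{a_p\}$, then $\{a_p,y_p\}$ is one of the $B_j$, and so $\{y_p\}$ is another of the $A_i$. Hence at most two of the $A_i$ have the form $\{a_p\}$, and likewise for $\{b_p\}$. The order of the crown is at most $8$.

Now take any order of the vertices. By symmetry, assume that the first vertex of $Y\cup Z$ is some $v_j\in Z$. Let $F$ consist of all edges $Z\cup\{a_i\}$ and $\{a_i,y_i\}$. For each $i$, the set $R(F,j)$ contains $a_i$ if $a_i$ comes after $v_j$, and it contains $y_i$ otherwise. No edge of $F$ contains two of these $n$ vertices.
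\end{proof}

Since $\beta$-acyclicity is equivalent to nest-set width one~\cite{Lan}, a hypergraph is $\beta$-acyclic exactly if its crown number is $2$. Long cycles have $\beta$-hyperorder width $2$ and large crown number. Hence neither of these two parameters is bounded in terms of the other.

\section{The Complexity of Checking the Crown Number}\label{sec:check}

\begin{theorem}\label{thm:check}
For fixed $t\ge2$, one can decide in logarithmic space whether $\cn(H)\le t$, and if so construct $\Gamma(H)$.
\end{theorem}
\begin{proof}
First test whether, among any $t+1$ edges, one contains the intersection of the others. If not, reject by Lemma~\ref{lem:breadth}. Otherwise every closed set is an intersection of at most $t$ edges, so $\Gamma(H)$ can be constructed in logarithmic space.

By~\eqref{eq:holes}, it remains to look for a hole of length at least $2t+2$. Such a hole exists exactly if some induced path on $2t+1$ vertices has the following property: its ends remain connected after deleting its inner vertices and all their neighbours other than the two ends. This takes polynomially many connectivity tests.
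\end{proof}

\section{Crown Number \& Balanced Separators}\label{sec:sep}

Consider an answer to a query and a closed set $X$. The answer may agree on $X$ with a tuple whose scope contains $X$. Then that one tuple describes the values of all variables in $X$. Otherwise, the values on $X$ settle all edges containing $X$. So we can cheaply remove either everything below $X$ or everything above it, but the answer decides which. We show that small separators exist whatever it decides.

Fix $H$ with $\cn(H)\le t$, and put $\Gamma=\Gamma(H)$ and $\ell=2t$. Fix also a family of closed sets, called \emph{matched}, such that every closed subset of a matched set is matched.

\begin{definition}[Centres and blocks]
Let
\[
I=\{X^+: X\text{ is matched}\}\cup\{X^-: X\text{ is a minimal unmatched closed set}\}.
\]
The \emph{centres} are the vertices of $I$ and all other left vertices. The \emph{block} of a centre $c$ is $\bl(c)=N[c]$ if $c\in I$, and $\bl(c)=\{c\}$ otherwise. For a set $S$ of centres, let $\bl(S)=\bigcup_{c\in S}\bl(c)$. The \emph{cost} of a vertex set is the least number of blocks covering it.
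\end{definition}

Every vertex lies in a block. The following properties are immediate from the definition.
\begin{itemize}
\item[(B1)] $I$ is independent. Hence $c\in I$ lies in no block other than $\bl(c)$.
\item[(B2)] If $X^-\in I$, then $X^+$ lies in no block other than $\bl(X^-)$.
\item[(B3)] For every closed set $X$, there is a block that contains all left vertices contained in $X$, or a block that contains all right vertices containing $X$.
\end{itemize}

\begin{theorem}\label{thm:sep}
There is a number $h$, depending only on $t$, such that for every $W\subseteq V(\Gamma)$ there is a set $S$ of at most $h$ centres for which $\bl(S)$ is $W$-balanced.
\end{theorem}

This is an analogue of the fact that sparse graphs without long holes have bounded treewidth~\cite{Wei,GLPPR}, with blocks in place of single vertices. The proof combines linear programming duality with random sampling of paths, in the spirit of~\cite{KLSSX,CEL}. Restricting attention to bounded parts of long paths is an idea used in~\cite{GLPPR}.

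A random vertex or vertex set is \emph{$\delta$-light} if each block meets it with probability at most $\delta$. We first show that light objects rarely touch.

\begin{lemma}\label{lem:density}
For $0<\delta\le1$, two independent $\delta$-light random vertices $x,y$ are equal or adjacent with probability at most $3((t+1)\delta)^{1/(t+1)}$.
\end{lemma}
\begin{proof}
Let $p$ be the probability that $x$ is a left vertex adjacent to $y$. Take independent copies $y_0,\dots,y_t$ of $y$. By Jensen's inequality, $x$ is a left vertex adjacent to all of them with probability at least $p^{t+1}$. In this event, Lemma~\ref{lem:breadth} gives an index $j$ such that $x\subseteq X\subseteq y_j$, where $X$ is the intersection of the $y_i$ with $i\ne j$.

Fix $j$ and condition on these $t$ other copies, which determine $X$. The events that $x$ is a left vertex contained in $X$ and that $y_j$ is a right vertex containing $X$ are independent. By (B3), one of them has probability at most $\delta$. Thus $p^{t+1}\le(t+1)\delta$.

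The same bound holds with $x$ and $y$ exchanged. Finally, $\Pr[x=y]\le\delta$, since every vertex lies in a block.
\end{proof}

Fix $\delta=\delta(t)$ so that the bound in the lemma is at most $(\ell+1)^{-4}$. A non-empty set of at most $\ell+1$ vertices can be written as a sequence of length $\ell+1$ with repetitions. A union bound over pairs of positions gives:
\begin{itemize}
\item[$(*)$] Two independent $\delta$-light non-empty random sets of size at most $\ell+1$ touch with probability at most $(\ell+1)^{-2}$.
\end{itemize}

\begin{lemma}\label{lem:duality}
There is a number $g=g(t)$ such that every family $\mathcal P$ of non-empty sets of at most $\ell$ vertices has a transversal of cost at most $g$ or carries a $\delta/4$-light distribution.
\end{lemma}
\begin{proof}
For $P\in\mathcal P$, let $C_P$ be the set of centres whose block meets $P$. Suppose there is no $\delta/4$-light distribution on $\mathcal P$. By the minimax theorem, some distribution on centres gives every $C_P$ probability greater than $\delta/4$. By Proposition~\ref{prop:net}, it suffices to bound the VC-dimension of the sets $C_P$ in terms of $t$.

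Each $C_P$ is a union of at most $\ell$ singletons and at most $\ell$ sets of the form $N(x)\cap I$. Suppose the sets $N(x)\cap I$ shatter $t+1$ vertices. These lie on one side of $\Gamma$, and for each of them there is a vertex adjacent to all the others but not to it. We obtain left vertices $a_0,\dots,a_t$ and right vertices $b_0,\dots,b_t$ such that $a_i\subseteq b_j$ exactly if $i\ne j$. Then no $b_j$ contains the intersection of the others, contrary to Lemma~\ref{lem:breadth}.
\end{proof}

Call vertices $a,b$ \emph{inseparable} if they lie in the same component of $\Gamma-Z$ for every set $Z$ of cost at most $g$ that contains neither of them.

\begin{lemma}\label{lem:paths}
Let $a,b$ be distinct, non-adjacent and inseparable. There is a $\delta/2$-light distribution on the interiors of the induced $a$--$b$ paths with fewer than $\ell$ inner vertices.
\end{lemma}
\begin{proof}
The \emph{head} of an induced $a$--$b$ path is the set of its first $\ell$ inner vertices, or its whole interior if that is smaller. A head is \emph{full} if it has $\ell$ vertices. A transversal of the heads, with $a$ and $b$ removed, separates $a$ from $b$. So Lemma~\ref{lem:duality} gives a $\delta/4$-light distribution on heads.

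We claim that any two full heads touch. Suppose the paths $a,p_1,p_2,\dots,b$ and $a,p'_1,p'_2,\dots,b$ have full heads $P$ and $P'$ that do not touch.

Assume first that a vertex of the first path other than $a$ touches $P'$. Let $p_j$ be the first such vertex, possibly $b$. Then $j>\ell$, and $p_j\notin P'$ by the minimality of $j$. Let $p'_i$ be its first neighbour in $P'$. The cycle $a,p_1,\dots,p_j,p'_i,\dots,p'_1$ is a hole longer than $\ell$, contrary to~\eqref{eq:holes}. The same argument applies with the paths exchanged.

In the remaining case, consider the vertices that come after the heads on the two paths. They form a connected set, since both parts contain $b$. This set is disjoint from $\{a\}\cup P\cup P'$, and its only neighbours there are $p_\ell$ and $p'_\ell$. A shortest path from $p_\ell$ to $p'_\ell$ through it again closes a hole longer than $\ell$. This proves the claim.

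By the claim and $(*)$, a random head is full with probability at most $1/(\ell+1)\le1/2$. Conditioning on the head not being full gives the required distribution.
\end{proof}

\begin{lemma}\label{lem:cheap}
Every set $T$ of pairwise inseparable vertices has cost at most $g$.
\end{lemma}
\begin{proof}
Otherwise Lemma~\ref{lem:duality}, applied to the singletons of $T$, gives a $\delta/4$-light distribution on $T$. Put $m=\ell+1\ge5$ and draw $a_1,\dots,a_m$ independently from it. Given these vertices, join each $a_i$ to $a_{i+1}$ by an independently drawn path from Lemma~\ref{lem:paths}. If the two vertices are equal or adjacent, use the path without inner vertices.

Let $P_i$ be the vertex set of the $i$th path, including its ends. Each $P_i$ is $\delta$-light and has at most $\ell+1$ vertices. If $i,j$ are distinct and not cyclically consecutive, then $P_i$ and $P_j$ are independent. There are fewer than $m^2$ such pairs. By $(*)$, we can fix an outcome in which none of them touch.

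Label every vertex of $\bigcup_iP_i$ by the index of one path containing it. The labels of adjacent vertices differ by $-1$, $0$ or $1$ modulo $m$. Define the \emph{winding} of a closed walk as the sum of these differences.

The walk along $P_1,\dots,P_m$ has winding $m$. To see this, represent the labels along $P_i$ by integers in $\{i-1,i,i+1\}$. Since $m\ge5$, these integers change by exactly the differences just defined, and they agree where $P_i$ ends and $P_{i+1}$ begins, for $i<m$. The final integer exceeds the initial one by $m$.

Take a shortest closed walk in $\Gamma[\bigcup_iP_i]$ with non-zero winding. A repeated vertex or a chord would split it into two shorter closed walks whose windings sum to its own. It is therefore an induced cycle. Its winding is a non-zero multiple of $m$, so its length is at least $m>\ell$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
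Put $h=(\ell+1)g$. Supersets of balanced sets are balanced, so it suffices to find a $W$-balanced set of cost at most $h$. Suppose there is none. For every $Z$ of cost at most $h$, let $M(Z)$ be the unique component of $\Gamma-Z$ containing more than half of $W$. Note that $Z\subseteq Z'$ implies $M(Z')\subseteq M(Z)$.

Let $T$ consist of the vertices $x$ that lie in $M(Z)$ for every $Z$ of cost at most $g$ with $x\notin Z$. They are pairwise inseparable, so $T$ has cost at most $g$ by Lemma~\ref{lem:cheap}. Apply Proposition~\ref{prop:gy} to $\Gamma-T$ and $W\setminus T$. We get a set $Q$ of at most $\ell$ vertices outside $T$ such that $T\cup N[Q]$ is $W$-balanced.

Each $x\in Q$ has a set $Z_x$ of cost at most $g$ with $x\notin Z_x\cup M(Z_x)$. Thus $x$ lies in another component of $\Gamma-Z_x$, and $M(Z_x)$ avoids $N[x]$. The set $Z=T\cup\bigcup_{x\in Q}Z_x$ has cost at most $h$, and $M(Z)$ avoids $T\cup N[Q]$. This is impossible, because $M(Z)$ is connected and contains more than half of $W$.
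\end{proof}

\section{Crown Number \& Conjunctive Queries with Negation}\label{sec:alg}

We can now state our main result and its companion for given orders.

\begin{theorem}\label{thm:main}
For every fixed $t\ge2$, evaluation of conjunctive queries with negation with $\cn(H(q))\le t$ is \LOGCFL-complete under logarithmic-space reductions. In particular, it is in $\NC^2$ and in polynomial time.
\end{theorem}

\begin{theorem}\label{thm:order}
For every fixed $k$, evaluation has a \LOGCFL{} algorithm on instances that are given together with an order of $H(q)$ of $\beta$-hyperorder width at most $k$.
\end{theorem}

Theorem~\ref{thm:compare} and Theorem~\ref{thm:main} have the following consequence for the classes studied in~\cite{Lan}.

\begin{corollary}
For every fixed $k\ge1$, evaluation of queries of nest-set width at most $k$ has a \LOGCFL{} algorithm and is \LOGCFL-hard. No elimination order has to be supplied.
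\end{corollary}

\subsection{Relation to Previous Work}

Our algorithm is a game on components, as is the alternating algorithm for hypertree width in~\cite{GLS2}. The difference is that components are determined by a partial assignment, so different answers lead to different decompositions. Solution-dependent decompositions are familiar from algorithms for independent sets; see~\cite{ACPRS}. The passage from balanced separators to a strategy follows Robertson and Seymour~\cite{RS} and Adler, Gottlob and Grohe~\cite{AGG}. Describing partial assignments by initial parts of tuples comes from the analysis of exhaustive DPLL in~\cite{Cap,CCIS}. The proof of Theorem~\ref{thm:order} adapts that analysis to logarithmic space.

\subsection{The Evaluation Game}

Fix a constant $k$, an instance $q,D$ with $H(q)=(V,E)$, and a list $\mathcal A$ of partial assignments containing $\emptyset$. A \emph{position} is a pair $(\alpha,F)$ with $\alpha\in\mathcal A$ and $F\subseteq E$. The game starts at $(\emptyset,E)$. A round has three steps.
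\begin{enumerate}
\item Prover chooses $\gamma\in\mathcal A$ that extends the restriction of $\alpha$ to $\bigcup F$. She wins if $\gamma$ settles all edges of $F$.
\item Otherwise, Refuter chooses a $\gamma$-component $F'$ of $F$.
\item Prover chooses $\alpha'\in\mathcal A$ and a set $Z$ of at most $k$ variables. The restrictions of $\alpha'$ and $\gamma$ to $\bigcup F'$ must be equal, and $F'$ must be an $\alpha'$-component of $\{e\in E:e\cap Z=\emptyset\}$. If there is no such choice, she loses. Otherwise play continues at $(\alpha',F')$.
\end{enumerate}
The purpose of the third step is to give $F'$ a short name: it is determined by $\alpha'$, $Z$, and any one of its edges.

\begin{lemma}\label{lem:sound}
If Prover can force a win from $(\alpha,F)$, then the restriction of $\alpha$ to $\bigcup F$ extends to an assignment satisfying all literals with scope in $F$.
\end{lemma}
\begin{proof}
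Use induction on the number of rounds she needs, and let $\gamma$ be her first choice. By induction, every $\gamma$-component $F'$ has a satisfying assignment on $\bigcup F'$ that agrees with $\gamma$. Different components share only variables assigned by $\gamma$. These assignments and $\gamma$ therefore have a common total extension. The remaining edges of $F$ are settled by $\gamma$.
\end{proof}

\begin{lemma}\label{lem:game}
Suppose that, on some class of instances, $\mathcal A$ is computable in logarithmic space. Suppose also that Prover can force a win in polynomially many rounds whenever $q(D)\neq\emptyset$. Then evaluation has a \LOGCFL{} algorithm on this class.
\end{lemma}
\begin{proof}
An alternating machine plays the game for the polynomial number of rounds, guessing Prover's choices and branching universally over Refuter's. It stores partial assignments by their index in $\mathcal A$, and edge sets by their names. Refuter specifies $F'$ by its first edge. All conditions can be checked in logarithmic space using connectivity tests.

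The machine is correct by Lemma~\ref{lem:sound} and the hypothesis. In an accepting computation tree, the edge sets of the positions reached after the same number of rounds are non-empty and pairwise disjoint. Each round thus contributes at most $|E|$ positions, and the tree has polynomial size.
\end{proof}

We say that Prover \emph{follows} an answer $\tau$ if all assignments she chooses are restrictions of $\tau$.

\subsection{A Strategy for Bounded Crown Number}

Let $\cn(H(q))\le t$, let $\Gamma=\Gamma(H(q))$, and take $h$ from Theorem~\ref{thm:sep}. Order the variables by their first occurrence in the input, so that every closed set has well-defined prefixes.

A \emph{piece} is either an assignment to one variable, or the restriction of a tuple to a prefix of a closed set contained in its scope. Let $\mathcal A$ consist of all conflict-free unions of at most $6h+6$ pieces. For fixed $t$, this list is computable in logarithmic space by Theorem~\ref{thm:check}.

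\begin{lemma}\label{lem:strategy}
For every $\tau\in q(D)$, Prover can win within $|V(\Gamma)|+1$ rounds while following $\tau$ and always choosing $Z=\emptyset$.
\end{lemma}
\begin{proof}
Call a closed set $X$ matched if $\tau$ agrees on $X$ with some tuple whose scope contains $X$. Closed subsets of matched sets are matched, so Section~\ref{sec:sep} applies.

\medskip\noindent\emph{Assignments for centres.}
We define $\alpha_c\subseteq\tau$ for every centre $c$.
\begin{itemize}
\item If $c=X^+\in I$, let $\alpha_c$ be $\tau$ restricted to $X$.
\item If $c=X^-\in I$, let $X'$ be the longest prefix of $X$ on which $\tau$ agrees with some tuple whose scope contains $X$. Take $X'=\emptyset$ if there is no such tuple. As $X$ is unmatched, $X'\ne X$. Let $\alpha_c$ be $\tau$ restricted to $X'$ and the next variable of $X$.
\item If $c$ is a variable, let $\alpha_c$ assign it the value $\tau(c)$. For all other centres, let $\alpha_c=\emptyset$.
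\end{itemize}
Each $\alpha_c$ is a union of at most two pieces. In the second case, $\alpha_c$ conflicts with every tuple whose scope contains $X$. Moreover, no positive literal has such a scope, since $\tau$ would contain one of its tuples and $X$ would be matched. So $\alpha_c$ settles all edges containing $X$. In the first case, the only possible edge in $\bl(c)$ is $X$ itself, and it is settled because $\tau$ is an answer. Writing $\alpha_S=\bigcup_{c\in S}\alpha_c$, we conclude that
\begin{equation}\label{eq:cover}
\alpha_S\text{ assigns every variable in }\bl(S)\text{ and settles every edge in }\bl(S).
\end{equation}
In particular, every $\alpha_S$-component of $E$ lies in one component of $\Gamma-\bl(S)$.

\medskip\noindent\emph{The strategy.}
In the first round Prover chooses $\gamma=\alpha'=\emptyset$. From then on she keeps the position in the form $(\alpha_S,F)$, where $S$ is a set of at most $2h+2$ centres and $F$ is an $\alpha_S$-component of $E$. Let $K$ be the component of $\Gamma-\bl(S)$ containing $F$.

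Apply Theorem~\ref{thm:sep} with $W=S$, and add one centre whose block meets $K$. This gives a set $S_1$ of at most $h+1$ centres such that $\bl(S_1)$ is $S$-balanced and meets $K$. Prover chooses $\gamma=\alpha_{S\cup S_1}$. It belongs to $\mathcal A$ because $|S\cup S_1|\le3h+3$.

Suppose Refuter chooses $F'$. Since $\gamma$ extends $\alpha_S$, the set $F'$ is also a $\gamma$-component of $E$. It lies in a component $K'$ of $\Gamma-\bl(S\cup S_1)$, and $K'\subsetneq K$. Let $C$ be the component of $\Gamma-\bl(S_1)$ containing $K'$, and put
\[
S'=S_1\cup(S\cap C).
\]
Then $|S'|\le h+1+|S|/2\le2h+2$. Prover chooses $\alpha'=\alpha_{S'}$.

\medskip\noindent\emph{The dropped centres are irrelevant.}
We claim that every $c\in S\setminus S'$ has two properties:
\begin{itemize}
\item[(a)] $\bl(c)$ is disjoint from $C$;
\item[(b)] $\alpha_c$ assigns no variable in $C$.
\end{itemize}
We know that $c\notin C$ and $c\notin S_1$. If $c\notin I$, both properties follow at once. If $c\in I$, then $c\notin\bl(S_1)$ by (B1). So $c$ lies in a component of $\Gamma-\bl(S_1)$ other than $C$, which gives (a). For $c=X^+$, property (b) follows from (a). For $c=X^-$, property (B2) gives $X^+\notin\bl(S_1)$. A variable of $X$ in $C$ would then put $X^+$ in $C$, contrary to (a).

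\medskip\noindent\emph{The move is legal.}
Every vertex of $N(K')$ lies in $\bl(S\cup S_1)$, and it lies in $C$ unless it lies in $\bl(S_1)$. By (a), we get $N(K')\subseteq\bl(S')$. Hence $K'$ is a component of $\Gamma-\bl(S')$.

By~\eqref{eq:cover}, $\alpha'$ assigns all variables in $N(K')$. By (b), it assigns the same variables of $K'$ as $\gamma$. So $\alpha'$ and $\gamma$ have the same restriction to the variables in $N[K']$. These include all variables of all edges in $K'$, and in particular $\bigcup F'$. The two assignments therefore divide the edges in $K'$ into the same components. By~\eqref{eq:cover}, no $\alpha'$-component of $E$ that meets $K'$ leaves $K'$. Thus $F'$ is an $\alpha'$-component of $E$.

The new position has the required form, with $K$ replaced by the strictly smaller set $K'$. This can happen fewer than $|V(\Gamma)|$ times, so Prover wins within the stated number of rounds.
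\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Membership follows from Theorem~\ref{thm:check} and Lemmas~\ref{lem:game} and~\ref{lem:strategy}.

For hardness, recall that evaluating a Boolean acyclic conjunctive query is \LOGCFL-hard, even when a join tree is given~\cite{GLS1}. Introduce one variable for each atom, with a unary literal restricting it to the indices of that atom's tuples. For each edge of the join tree, add a binary literal listing the compatible pairs. This is an equivalent instance, computable in logarithmic space. Its hypergraph is a tree together with singleton edges. It is $\beta$-acyclic, and so has nest-set width $1$ and crown number $2$.
\end{proof}

\subsection{A Strategy for a Given Order}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
Let $v_1,\dots,v_n$ be the given order and put $U_i=\{v_{i+1},\dots,v_n\}$. We use the following consequence of the width bound.
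\begin{itemize}
\item[$(\dagger)$] Suppose all edges of $F$ meet $V\setminus U_i$ and are connected through vertices of $V\setminus U_i$. Then $U_i\cap\bigcup F$ is covered by at most $k$ edges of $F$.
\end{itemize}
Indeed, if $v_j$ is the last vertex of $(\bigcup F)\setminus U_i$, then $R(F,j)$ contains $U_i\cap\bigcup F$.

Let $\mathcal A$ consist of the conflict-free unions of at most $k$ restrictions of tuples to sets $U_i$ and at most one assignment to a single variable. Let $\tau\in q(D)$, and let $\tau_i$ be its restriction to $U_i$. Prover plays the empty assignment in the first round. For $i=n,n-1,\dots$, she then keeps the position in the form $(\alpha,F)$, where $F$ is a $\tau_i$-component of $E$ and $\alpha$ is $\tau_i$ restricted to $\bigcup F$.

We check that every such position is legal. An edge $e\in F$ is not settled by $\tau_i$. As $\tau$ is an answer, $e$ has a variable outside $U_i$, and $\tau$ agrees on $e\cap U_i$ with a tuple of scope $e$. By $(\dagger)$, $\alpha$ is a union of at most $k$ restrictions of tuples to $U_i$.

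Let $L$ be the set of edges outside $F$ that meet $(\bigcup F)\setminus U_i$ and are not settled by $\alpha$. They are settled by $\tau_i$, so each has a variable in $U_i\setminus\bigcup F$. Choose an inclusion-minimal set $Z\subseteq U_i\setminus\bigcup F$ meeting all edges of $L$. For each $z\in Z$ there is an edge $e_z\in L$ with $e_z\cap Z=\{z\}$. Property $(\dagger)$ applies to $F\cup\{e_z:z\in Z\}$, and each of these edges contains at most one vertex of $Z$. Hence $|Z|\le k$. By the choice of $Z$, the set $F$ is an $\alpha$-component of the edges disjoint from $Z$.

From such a position Prover chooses $\gamma=\alpha\cup\{v_i\mapsto\tau(v_i)\}$. Its restriction to $\bigcup F$ is that of $\tau_{i-1}$, so every $\gamma$-component of $F$ is a $\tau_{i-1}$-component of $E$. Since $\tau_0=\tau$ settles every edge, she wins within $n+1$ rounds while following $\tau$. Lemma~\ref{lem:game} completes the proof.
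\end{proof}

\subsection{Two Applications: Answer Circuits and SAT}

Both strategies work for every answer, so the game describes the whole set $q(D)$. A \emph{relational circuit} builds relations from assignments to single variables. It uses unions of relations on the same variables and Cartesian products of relations on disjoint variables. Empty unions and products are allowed, and unions need not be disjoint.

\begin{corollary}\label{cor:circuit}
Under the assumptions of Theorem~\ref{thm:main} or Theorem~\ref{thm:order}, a relational circuit for $q(D)$ can be constructed in polynomial time.
\end{corollary}
\begin{proof}
Create a gate for each legal position $(\alpha,F)$ and each number $j$ of remaining rounds, up to the bound of the respective strategy. Its variables are those of $\bigcup F$ not assigned by $\alpha$. For $j=0$ its relation is empty. For $j>0$ it is the union, over Prover's choices $\gamma$, of the product of the following factors:
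\begin{itemize}
\item the values that $\gamma$ gives to variables of the gate;
\item for each $\gamma$-component $F'$ of $F$, the union of the gates for $j-1$ and all legal successor positions $(\alpha',F')$;
\item the full domain for each remaining variable of the gate.
\end{itemize}
The factors have disjoint variables. The proof of Lemma~\ref{lem:sound} shows that the gate of the initial position contains only answers. It contains every answer $\tau$, because Prover can win while following $\tau$.
\end{proof}

The hypergraph of a CNF formula has the variable sets of its clauses as edges.

\begin{theorem}\label{thm:sat}
For every fixed $t\ge2$, SAT is \LOGCFL-complete on formulas of crown number at most $t$. In particular, $\beta$-acyclic SAT is \LOGCFL-complete.
\end{theorem}
\begin{proof}
As in~\cite{BB,Lan}, a clause becomes a negative literal over $\{0,1\}$ that forbids its falsifying assignment, if it has one. The hypergraph is unchanged, so Theorem~\ref{thm:main} gives membership.

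For hardness, take an instance constructed in the proof of that theorem and pad its domain to size $2^d$, $d\ge1$. Replace each variable by $d$ Boolean variables. For each literal, write one clause for every assignment to its scope that violates it. All arities are at most two, so this is a logarithmic-space reduction. The $d$ new variables occur in exactly the same edges, so a $\beta$-cycle contains at most one of them. Hence the formula is $\beta$-acyclic.
\end{proof}

\section{Conclusion \& Outlook}\label{sec:concl}

Under bounded crown number, evaluating conjunctive queries with negation is \LOGCFL-complete, just as it is for acyclic queries without negation. This includes all classes of bounded nest-set width, and also classes for which no elimination order has bounded $\beta$-hyperorder width.

Three questions are left by our method. The unions in Corollary~\ref{cor:circuit} may overlap, so we do not know whether answers can be counted exactly in polynomial time under bounded crown number. The degree of our polynomial depends on $t$ even for SAT, whereas SAT is fixed-parameter tractable in the nest-set width~\cite{Lan}; it would be interesting to have the same for the crown number. Finally, our separator theorem uses the whole containment graph. It does not decide whether evaluation remains in \LOGCFL{} when only the length of $\beta$-cycles is bounded, a weaker assumption by Example~\ref{ex:co}.

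\end{document}
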